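# Universal Auxiliary Corruption: Hiding Every Unknown Local Channel up to a Polylogarithmic Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

EMAC-Diffusion learns from data with an unknown corruption by applying a second, known corruption. This auxiliary channel must make clean and corrupted data indistinguishable while preserving their content. We determine when such a channel exists for all translation-invariant local corruptions at once, including nonlinear and content-dependent ones. Suppose an image has $d$ pixels, each pixel triggers a defect with probability $\epsilon$, and a defect can read and rewrite a patch of $b$ bits. The critical strength is $\epsilon=(\log d)^{-\Theta(b)}$. Below it, one explicit cascade of $O(\log\log d)$ randomized stages aligns every clean distribution under every such corruption, while changing a vanishing fraction of the pixels. Gaussian noise and independent masking already fail at $\epsilon\gg d^{-1/2}$. Above it, no channel preserves pixels more than a constant factor better than discarding whole images at random, even if it is selected using $e^{\sqrt d}$ samples. Below the threshold, we obtain guarantees for EMAC that do not assume alignment.

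## 1 Introduction

Most methods for training generative models on corrupted data need access to the corruption channel. Ambient Omni (Daras et al., 2025) avoids this by adding Gaussian noise until the corruption is no longer visible. EMAC-Diffusion (Anonymous, 2026) allows a general auxiliary channel, and proves convergence to the clean distribution if that channel *aligns* clean and corrupted data exactly.

The EMAC authors formulate channel design as maximizing information subject to alignment, and leave this problem unsolved. Its constraint involves the corruption, which is what the learner does not know. Their experiments give a clue: randomizing the strength of an auxiliary blur lowers conditional FID from 10.51 to 1.96. This raises the question: **can one auxiliary channel, chosen in advance, hide every unknown local corruption without destroying the image?**

**Method.** We construct a cascade of random local rewriting rules. It depends only on the image size, the pixel alphabet and a distortion budget.

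**Theory.**

- The cascade hides all local corruptions of inverse-polylogarithmic strength (Theorem 1). Equivalently, strength $\epsilon$ can be handled for images with $\exp(\epsilon^{-\Omega(1/b)})$ pixels. Independent noise is limited to $O(\epsilon^{-2})$ pixels (Proposition 1).
- The polylogarithmic loss is necessary for every channel, and its exponent is correct up to a universal factor (Theorem 2). Selecting the channel from data does not remove it (Corollary 1).
- With the cascade, learning under an unknown local corruption reduces to learning under a known one, up to a small error (Corollary 2).

## 2 Preliminaries

### 2.1 Problem Setup

Images belong to $\Sigma^\Lambda$, where $|\Sigma|=q\ge2$ and $\Lambda$ is a square discrete torus with $d\ge16$ pixels. Distances on $\Lambda$ are in $\ell_\infty$. Distributions are row vectors and channels are stochastic matrices, so $QA$ means $Q$ followed by $A$. Except in Appendix B, $\|\cdot\|$ is the largest absolute row sum. The clean and corrupted distributions are $P_X$ and $P_Y=P_XQ$.

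Fix a radius $r\ge0$ and put
$$h=2r+1,\qquad b=h^2\log_2q .$$
Two pixels are *linked* if their distance is at most $h$. A *cluster* is a nonempty set connected by links. For a cluster $C$, let $\bar C$ and $C^+$ be the sets of pixels within distance $r$ and $h$ of $C$, respectively.

**Definition 1 (Local corruption).** Choose an arbitrary channel $\Phi_C$ on $\Sigma^{\bar C}$ for every cluster $C$, such that translating $C$ translates $\Phi_C$. The associated *local corruption of strength $s$* hits each pixel independently with probability $s$, and applies $\Phi_C$ independently for each maximal cluster $C$ of hits. The affected sets $\bar C$ are disjoint. We write $\mathcal Q_\epsilon$ for all local corruptions of strength at most $\epsilon\le 1$.

Examples include content-dependent pixel masking, signal-dependent impulse noise and small occlusions. Another is any linear or nonlinear filter of radius $r$ that moves values by at most $\epsilon$ gray levels, followed by stochastic rounding.

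We measure the two requirements on an auxiliary channel $A$ by its *misalignment* and its *pixel advantage*:
$$\operatorname{mis}_\epsilon(A)=\sup_{P_X,\ Q\in\mathcal Q_\epsilon}\mathrm{d_{TV}}(P_XA,P_XQA)=\tfrac12\sup_{Q\in\mathcal Q_\epsilon}\|QA-A\|,$$
$$\operatorname{adv}(A)=\max_{\hat x}\ \frac1d\sum_{i\in\Lambda}\Pr[\hat x_i(Z)=X_i]-\frac1q .$$
In the second line, $X$ is uniform and $Z\sim A(X,\cdot)$. The output space of $A$ is arbitrary.

### 2.2 Learning with Additional Corruption

DiffEM (Hosseintabar et al., 2025) runs EM with a known channel. EMAC substitutes $A$ for that channel and mixes in clean data with weight $\rho\in(0,1]$. Its population update is
$$P^{k+1}=\rho P_X+(1-\rho)P_YA\,\Pi^k, \tag{1}$$
where $\Pi^k$ is the posterior channel of $A$ under the prior $P^k$. Theorem 4 of that paper shows that, if $P_YA=P_XA$, each update contracts $D_{\rm KL}(P_X\|P^k)$ by the factor $1-\rho$.

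The alignment bound of Ambient Omni (its Theorem 4.2) scales as the diameter of the support divided by the noise level. For images, the diameter can have order $\sqrt d$. Rodriguez-Munoz et al. (2026) reduce the required noise by first learning a transport map, and give conditions for progress in Wasserstein distance.

### 2.3 Randomized Smoothing

Randomizing the parameter of a transformation hides that transformation when its family is closed under composition (Fischer et al., 2020; Li et al., 2021). Local corruptions lack this property: they do not commute, and composing them enlarges their range.

The closest precedent for our construction is GSmooth (Hao et al., 2022). It handles part of a transformation by integration by parts, and covers the residual with isotropic Gaussian noise. We also integrate by parts, but pass the residual to further stages until it is negligible. Repeated random degradations are used as a heuristic in blind restoration (Wang et al., 2021).

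Known lower bounds for smoothing, such as those of Yang et al. (2020), let an adversary choose each coordinate of the perturbation. They do not apply to a rule that must be the same at every location.

## 3 Motivation: Limitations of Independent Noise

Theorem 1 of the EMAC paper shows that Gaussian noise is inefficient against a mean shift. A similar obstruction applies to every channel that treats pixels independently.

**Proposition 1 (Independent auxiliary channels).** *If $A=\bigotimes_iA_i$ and $\operatorname{mis}_\epsilon(A)\le1/2$, then $\operatorname{adv}(A)\le2/(\epsilon\sqrt d)$.*

The proof is in Appendix C. The reason is that one image reveals its noise rate to accuracy about $d^{-1/2}$. Drawing a random rate for each image hides this statistic. However, a content-dependent corruption also changes how often each pattern is turned into each other pattern. These frequencies are measurable for patterns of up to about $\log d$ pixels, and all of them must be hidden together.

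## 4 Method

A *rule* is a triple $\beta=(S,a,a')$, where $a,a'\in\Sigma^S$ and $S\ni0$ is connected. Here and below, "connected" refers to the eight-neighbor grid. Write $|\beta|=|S|$ and $|\beta|_m=\max(|\beta|,m)$. When a translate of the rule fires, it replaces the pattern $a$ by $a'$ if $a$ is present there.

> **Algorithm 1** Universal auxiliary channel $A_\eta$
>
> **Require:** an image and a budget $\eta\in(0,1/2]$.
>
> Set $K=\lceil\log_2\log_2d\rceil$, $B=1000q^2$ and $R_k=2B^{K-k}$.
>
> **for** $k=0,\dots,K-1$ **do**
> 1. For each rule $\beta$, independently draw $t_\beta\sim\mathcal U\big[0,\ \eta R_k^{-|\beta|_{2^k}}\big]$.
> 2. For one unit of time, fire every translate of every rule $\beta$ according to an independent Poisson clock of rate $t_\beta$.
>
> **return** the resulting image.

The rates are shared across locations, redrawn for each image, and never revealed.

To first order, a weak corruption applied before stage $0$ only shifts that stage's random rates, which is hard to detect. Noncommutativity leaves a residual on larger patterns, which the next stage absorbs in the same way. Each stage doubles the order of the residual and costs a factor $B$. After $K$ stages the residual is negligible, and the total cost $B^K$ is polylogarithmic in $d$.

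## 5 Main Results

### 5.1 The Alignment Threshold

**Theorem 1 (Universal alignment).** *On every input, $A_\eta$ changes each pixel with probability at most $\eta$. There is a universal constant $C_0$ such that, for all $d,q,r,\epsilon$,*
$$\operatorname{mis}_\epsilon(A_\eta)\le(\log_2d)^{C_0b}\,\frac{\epsilon}{\eta}.$$

If $\epsilon=o((\log_2 d)^{-C_0b})$, distortion and misalignment can therefore both tend to zero. Fano's inequality, applied pixelwise, gives
$$I(X;Z)\ge H(X)-d\,\big(H_2(\eta)+\eta\log_2q\big)$$
for every $P_X$, where $H_2$ is binary entropy. So the EMAC information objective comes within $o(d)$ bits of its unconstrained maximum, with alignment error $o(1)$.

The guarantee holds for each input separately. The corruption may thus differ between images, and may be chosen after seeing the image.

**Theorem 2 (Impossibility above the threshold).** *Fix $q\ge3$ and $r\ge0$, and let $\epsilon\ge(\log_2d)^{-b/400}$. As $d\to\infty$, uniformly over all channels $A$,*
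$$\operatorname{adv}(A)\le16\operatorname{mis}_\epsilon(A)+o(1).$$

No locality, symmetry or efficiency is required of $A$. For comparison, consider the channel that reveals the whole image with probability $\delta$ and otherwise reveals nothing. It has misalignment at most $\delta$ and advantage $(1-1/q)\delta$. Above the threshold, this trivial channel is asymptotically optimal up to a constant factor.

**Corollary 1 (Channels selected from data).** *In the setting of Theorem 2, let a procedure choose $\widehat A$ from at most $e^{\sqrt d}$ independent clean and corrupted samples. Suppose $\mathbb E\,\mathrm{d_{TV}}(P_X\widehat A,P_Y\widehat A)\le\delta$ for every $P_X$ and every $Q\in\mathcal Q_\epsilon$. Then, on uniformly distributed samples, $\mathbb E\operatorname{adv}(\widehat A)\le16\delta+o(1)$.*

### 5.2 Consequences for Learning

**Corollary 2 (EMAC without an alignment assumption).** *Let $A=A_\eta$ and $\delta=(\log_2d)^{C_0b}\epsilon/\eta$. The following hold for every $P_X$ and every $Q\in\mathcal Q_\epsilon$.*

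*(a) The iterates (1) satisfy*
$$D_{\rm KL}(P_X\|P^k)\le(1-\rho)^kD_{\rm KL}(P_X\|P^0)+\delta/\rho^2 .$$

*(b) Let $\mathcal F$ be a finite class of restoration channels containing the posterior of $A$ under $P_X$. Fit $\widehat\Pi\in\mathcal F$ by maximum likelihood on $n_G$ clean images paired with their outputs under $A$. With probability at least $1-\zeta$,*
$$\mathrm{d_{TV}}(P_X,P_YA\widehat\Pi)\le\delta+\sqrt{2\ln(|\mathcal F|/\zeta)/n_G}.$$

In (b), each corrupted image becomes a new, approximately clean sample. The number of clean images needed depends on the complexity of the restoration class, and neither $Q$ nor $P_X$ is estimated.

## A Analysis of the Cascade

The weighted norms below follow normal-form methods for lattice dynamics (Abanin et al., 2017). Lemma 2 adapts Dobrushin's (1996) inductive cluster expansion to noncommuting operators.

### A.1 Setup and notation

For $a,a'\in\Sigma^S$, define the *unit* and the *move*
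$$E_{a,a'}f(x)=\mathbf 1\{x_S=a\}\,f(x^{S\leftarrow a'}),\qquad D_{a,a'}=E_{a,a'}-E_{a,a}.$$
The unit on the empty set is the identity. For $c,c'\in\Sigma^{S'}$, the product $E_{a,a'}E_{c,c'}$ vanishes unless $a'$ and $c$ agree on $S\cap S'$. If they agree, it is a unit on $S\cup S'$ whose first index does not depend on $c'$. This gives:

**(F)** A unit times a move is either zero or a difference of two moves on the union of their supports.

The commutator of two moves is therefore a signed sum of at most eight moves. It vanishes if the supports are disjoint. For a rule $\beta=(S,a,a')$, let $D_\beta$ be the sum of the $d$ translates of $D_{a,a'}$. Counting overlapping translates gives:

**(G)** $[D_\beta,D_{\beta'}]$ is a signed sum of at most $8|\beta||\beta'|$ operators $D_{\beta''}$, each with $|\beta''|\le|\beta|+|\beta'|$.

For $R\ge1$, define
$$|L|_{R,m}=\min\Big\{\sum_\beta|l_\beta|R^{|\beta|_m}:\ L=\sum_\beta l_\beta D_\beta\Big\}.$$

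In a graph of degree at most $\Delta$, at most $\Delta^{2(n-1)}$ connected sets of size $n$ contain a given vertex, as one sees by touring a spanning tree. So at most $(64q^2)^n/32$ rules have $|\beta|\le n$. For $R\ge B$ and $m\ge1$, it follows that
$$\sum_\beta|\beta|_m\Big(\frac eR\Big)^{|\beta|_m}\le\frac1{32}\sum_{n\ge1}n\Big(\frac{64eq^2}R\Big)^n\le\frac B{100R}. \tag{2}$$

Stage $k$ of Algorithm 1 is the channel $A^{(k)}=\mathbb E\,e^G$, where $G=\sum_\beta t_\beta D_\beta$. Thus $A_\eta=A^{(0)}\cdots A^{(K-1)}$.

### A.2 Absorbing an infinitesimal corruption

**Lemma 1 (Absorption).** *For $0\le k\le K$ and every $L$ in the span of the $D_\beta$,*
$$\|LA^{(k)}\cdots A^{(K-1)}\|\le\frac4\eta\,|L|_{R_k,2^k}.$$

*Proof.* We use downward induction on $k$. For $k=K$, we have $\|D_\beta\|\le2d$ and $R_K^{2^K}\ge d$, so $\|L\|\le2|L|_{R_K,2^K}$.

For $k<K$, put $R=R_k$ and $m=2^k$, and take an optimal expansion $L=\sum l_\beta D_\beta$. Write $\mathrm{ad}_GL=[G,L]$. Then $Le^G=e^Ge^{-\mathrm{ad}_G}L$. By Duhamel's formula, the derivative of $e^G$ in direction $L$ is $e^G\int_0^1e^{-u\,\mathrm{ad}_G}L\,du$. Subtracting gives
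$$Le^G=\sum_\beta l_\beta\,\partial_{t_\beta}e^G+e^GL',\qquad L'=\sum_{p\ge1}\frac p{p+1}\,\frac{(-\mathrm{ad}_G)^pL}{p!}. \tag{3}$$

Each $t_\beta$ is uniform on an interval of length $\eta R^{-|\beta|_m}$, and $e^G$ is stochastic at both endpoints. Integrating in $t_\beta$ therefore gives
$$\Big\|\mathbb E\sum_\beta l_\beta\,\partial_{t_\beta}e^G\Big\|\le\frac2\eta|L|_{R,m}. \tag{4}$$

To bound $L'$, consider a nested commutator $[D_{\beta_p},\dots,[D_{\beta_1},D_{\beta_0}]\dots]$ with $p\ge1$. Let $n=\sum_{j=0}^p|\beta_j|_m$, so that $n\ge2m$. By (G), this commutator is a signed sum of at most $\prod_{j=1}^p8n|\beta_j|_m$ operators $D_\beta$, each with $|\beta|_{2m}\le n$. Using $n^p/p!\le e^n$, then $t_\beta\le R^{-|\beta|_m}$, and then (2),
$$\frac{|\mathrm{ad}_G^pL|_{R/B,2m}}{p!}\le\sum_{\beta_0}|l_{\beta_0}|\Big(\frac{eR}B\Big)^{|\beta_0|_m}\Big(8\sum_\beta|\beta|_m\Big(\frac eB\Big)^{|\beta|_m}\Big)^p\le0.08^p\,|L|_{R,m}.$$
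Hence $|L'|_{R_{k+1},2m}\le\frac12|L|_{R,m}$ for every value of the rates.

Multiply (3) on the right by $A^{(k+1)}\cdots A^{(K-1)}$ and take expectations. By (4) and the induction hypothesis, each of the two terms has norm at most $(2/\eta)|L|_{R,m}$. □

### A.3 Local corruptions as flows

Fix the channels $\Phi_C$, and let $Q_s$ be the corruption of strength $s$. For $R\ge1$, put
$$\Delta=(2h+1)^2,\qquad\Gamma=2\Delta^2(2qR)^\Delta .$$

**Lemma 2 (Generator of a local corruption).** *For $s\le1/(4\Gamma)$, we have $\partial_sQ_s=Q_sL_s$ with $|L_s|_{R,1}\le3\Gamma$.*

*Proof.* For $H\subseteq\Lambda$, let $\Phi_H$ be the product of $\Phi_C$ over the maximal clusters of $H$. Define
$$W_T=\sum_{H\subseteq T}(-1)^{|T\setminus H|}\Phi_H,\qquad \mathsf Q_V=\sum_{T\subseteq V}s^{|T|}W_T .$$
Möbius inversion gives $Q_s=\mathsf Q_\Lambda$. Each $W_T$ is the commuting product of $W_C$ over the maximal clusters of $T$. Separating the cluster that contains $i\in V$ gives
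$$\mathsf Q_V=\mathsf Q_{V\setminus i}+\sum_{i\in C\subseteq V}s^{|C|}\,\mathsf Q_{V\setminus C^+}W_C. \tag{5}$$

View $W_C$ as a matrix on $\Sigma^{C^+}$. The set $C^+$ is connected and has at most $\Delta|C|$ pixels. The absolute values of the entries of $W_C$ sum to at most $(2q^\Delta)^{|C|}$. Its rows sum to zero, so its entries are also the coefficients of an expansion in moves.

For a matrix $U$, let $\|U\|_i$ be the least value of $\sum_\alpha|u_\alpha|R^{|S_\alpha|}$ over expansions $U=\sum_\alpha u_\alpha E_\alpha$ into units, where each support $S_\alpha$ is either empty or connected and contains $i$. This norm is submultiplicative. We claim that, for $i\in V$,
$$\mathsf Q_{V\setminus i}=\mathsf Q_VU_{V,i}\quad\text{with}\quad\|U_{V,i}\|_i\le2. \tag{6}$$

We induct on $|V|$. Removing pixels one at a time gives $\mathsf Q_{V\setminus C^+}=\mathsf Q_{V\setminus i}U_1\cdots U_p$, where $p\le\Delta|C|$ and each factor has $\|\cdot\|_j\le2$ for some $j\in C^+$. The union of $C^+$ with one support from each factor is connected and contains $i$. Hence
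$$\|U_1\cdots U_pW_C\|_i\le\big(2(2qR)^\Delta\big)^{|C|}.$$
At most $\Delta^{2n}$ clusters of size $n$ contain $i$. So (5) reads $\mathsf Q_V=\mathsf Q_{V\setminus i}(1+E)$ with $\|E\|_i\le\sum_{n\ge1}(s\Gamma)^n\le1/3$. The Neumann series for $(1+E)^{-1}$ proves (6). Since $\mathsf Q_\emptyset=1$, it also shows that $Q_s$ is invertible.

Differentiating $\mathsf Q_\Lambda$ and separating clusters again gives
$$Q_s^{-1}\partial_sQ_s=\sum_{i\in\Lambda}\ \sum_{C\ni i}s^{|C|-1}\,\mathsf Q_\Lambda^{-1}\mathsf Q_{\Lambda\setminus C^+}W_C .$$
The term for $i$ is the translate of the term for $0$. Expand the latter as above, now writing $W_C$ in moves. By (F), this costs a further factor of two. Thus $|L_s|_{R,1}\le2\sum_{n\ge1}s^{n-1}\Gamma^n\le3\Gamma$. □

*Proof of Theorem 1.* By (2), the expected number of firings that cover a given pixel is at most $\sum_{k<K}\eta B/(100R_k)\le\eta$.

Take $R=R_0=2B^K$ in Lemma 2. For $s\le\epsilon\le1/(4\Gamma)$, Lemma 1 gives
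$$\|Q_sA_\eta-A_\eta\|\le\int_0^s\|Q_uL_uA_\eta\|\,du\le12\Gamma\epsilon/\eta .$$
So $\operatorname{mis}_\epsilon(A_\eta)\le6\Gamma\epsilon/\eta$. This bound is trivially true when $\epsilon>1/(4\Gamma)$. Finally, $\log_2(6\Gamma)=O(\Delta K\log_2q)=O(b\log_2\log_2d)$, with a universal constant. □

## B Lower Bound for Arbitrary Channels

We show that certain corruptions act on the pattern statistics of an input–output pair by multiplication in a nilpotent group. An aligned channel that preserves pixels then yields an almost invariant density on a bounded part of this group. We first prove that no such density exists.

### B.1 An iterated uncertainty principle

Let $J$ be a large integer, and put
$$n=2^J,\qquad M=2^{5J^2},\qquad R_\star=M^{nJ/8}.$$
Take disjoint alphabets $\mathcal A_1,\dots,\mathcal A_n$ of size $M$. A *word* is either empty or a string $a_ia_{i+1}\cdots a_j$ with $a_k\in\mathcal A_k$. Real arrays indexed by words multiply by
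$$(cc')_w=\sum_{w=w'w''}c_{w'}c'_{w''}.$$
The arrays with $c_\emptyset=1$ form a nilpotent Lie group $\mathbb G$. Left multiplication is triangular with unit diagonal, so it preserves Lebesgue measure. Write $\lambda(g)f(x)=f(g^{-1}x)$.

A *step* is an element $1+\sigma$, where $\sigma$ is supported on single letters, $|\sigma_a|\le2M$, and the letters used come only from odd-indexed alphabets or only from even-indexed alphabets.

For $0\le j\le J$, let $N_j=M^{2^j}$ and $p_j=N_jn^{j-J}$. Then $N_j^{4/5}\le p_j\le N_j$. Identify $\mathbb R^{N_{j+1}}$ with the $N_j\times N_j$ matrices, and let $\mu_p$ denote the $p$-th largest singular value. Define
$$\Omega_0=[-1/M,1/M]^M,\qquad\Omega_{j+1}=\big\{\Xi:\ \mu_1(\Xi)\le N_j^{2j+1},\ \ \mu_{p_j}(\Xi)\le N_j^{-j/4}\big\}.$$

**Lemma 3 (Volume bounds).** *For large $J$ and $0\le j\le J$, the set $\Omega_j$ lies in the centered Euclidean ball of radius $N_j^j$. Its orthogonal projection onto any $p_j$-dimensional subspace has volume at most $N_j^{-jp_j/8}$.*

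*Proof.* For $j=0$, both claims hold because $\Omega_0$ lies in the ball of radius $1/2$. For $\Omega_{j+1}$, write $N=N_j$, $T=N^{2j+1}$ and $t=N^{-j/4}$. The radius is at most $\sqrt N\,T\le N_{j+1}^{j+1}$.

Every $\Xi\in\Omega_{j+1}$ is within operator norm $t$ of a product $UV^\top$, where $U,V\in\mathbb R^{N\times p_j}$ have operator norm at most $\sqrt T$. Approximate each factor to accuracy $t/(2\sqrt T)$ by a net of size at most $(1+4T/t)^{Np_j}\le N^{3JNp_j}$. This covers $\Omega_{j+1}$ by at most $N^{6JNp_j}$ Euclidean balls of radius $2t\sqrt N$.

The unit ball of $\mathbb R^p$ has volume at most $(5/\sqrt p)^p$. Also $p_{j+1}=nNp_j\ge N^{9/5}$. So the $p_{j+1}$-th root of the projected volume is at most
$$N^{6J/n}\cdot10\,tN^{-2/5}\le tN^{-1/4}=N_{j+1}^{-(j+1)/8}.\qquad\square$$

We use the following standard fact. Let $U,V$ be strongly continuous unitary representations of $\mathbb R^p$ satisfying $U(y)V(y')=e^{iy^\top Dy'}V(y')U(y)$, with $D$ invertible. Their spectral projections onto Borel sets $E,F$ satisfy
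$$\|\mathbf 1_F(V)\mathbf 1_E(U)\|^2\le\frac{\operatorname{vol}E\ \operatorname{vol}F}{(2\pi)^p\,|\det D|}. \tag{7}$$
Indeed, the Stone–von Neumann theorem (Folland, 1989) identifies the pair with a multiple of the modulation and translation representations on $L^2(\mathbb R^p)$. There, the right side of (7) is the squared Hilbert–Schmidt norm (Donoho & Stark, 1989). Unmarked norms in this subsection are Hilbert-space norms and the corresponding operator norms.

**Lemma 4 (No bounded almost invariant density).** *Let $f\ge0$ be integrable on $\mathbb G$ and supported where all coordinates have absolute value at most $R_\star$. If $\|\lambda(g)f-f\|_1\le\kappa$ for every step $g$, then $\int f\le(4+o(1))\kappa$ as $J\to\infty$.*

*Proof.* For an interval $I\subseteq\{1,\dots,n\}$, let $e_I(y)=1+y$, where $y$ is supported on the words spanning exactly $I$. These elements form a vector group. The groups $e_I$ and $e_{I'}$ commute unless one interval ends immediately before the other begins. If $I$ is $I'$ followed by $I''$, then
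$$e_{I'}(y)\,e_{I''}(y')=e_{I''}(y')\,e_{I'}(y)\,e_I(y\otimes y'). \tag{8}$$
For a dyadic interval $I$ of length $2^j$, let $P_I$ be the spectral projection of $\lambda\circ e_I$ on $L^2(\mathbb G)$ onto $\Omega_j$.

*Step 1: merging two intervals.* Let $I$ have halves $I',I''$ of length $2^j$. We claim that
$$\|(1-P_I)P_{I''}P_{I'}\|\le M^{-1/2}. \tag{9}$$
The group $e_I$ is central in the group generated by $e_{I'},e_{I''},e_I$. Decompose the representation of this group as a direct integral over the spectrum $\Xi$ of $e_I$. By (8), on the fiber at $\Xi$ the two halves commute up to the phase $e^{iy^\top\Xi y'}$. It suffices to bound $P_{I''}P_{I'}$ on fibers with $\Xi\notin\Omega_{j+1}$.

Restrict $y$ and $y'$ to the leading $p$ left and right singular directions of $\Xi$. Apply (7), taking for $E,F$ the projections of $\Omega_j$ onto these subspaces. The resulting spectral projections dominate $P_{I'}$ and $P_{I''}$. By Lemma 3:

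- If $\mu_1(\Xi)>N_j^{2j+1}$, take $p=1$. The squared norm is at most $4N_j^{2j}/(2\pi N_j^{2j+1})\le1/M$.
- If $\mu_{p_j}(\Xi)>N_j^{-j/4}$, take $p=p_j$. The squared norm is at most $(2\pi)^{-p_j}\le1/M$.

This proves (9). Taking adjoints gives the same bound with the halves exchanged.

*Step 2: merging all intervals.* We reorder projections in the manner of the detectability lemma (Aharonov et al., 2009). Put
$$T_I=\Big(\prod_{i\in I,\ i\text{ odd}}P_{\{i\}}\Big)\Big(\prod_{i\in I,\ i\text{ even}}P_{\{i\}}\Big),\qquad\tau_I=\|(1-P_I)T_I\|.$$
The projection $P_I$ commutes with each factor of $T_I$, and $\tau_I=0$ for singletons.

Suppose $|I|\ge4$. The only noncommuting pair across the halves consists of the last index of $I'$, which is even, and the first index of $I''$, which is odd. Hence $T_I=T_{I''}T_{I'}$. This differs from $T_{I''}P_{I''}P_{I'}T_{I'}$ by at most $\tau_{I'}+\tau_{I''}$ in norm. By (9),
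$$\tau_I\le\tau_{I'}+\tau_{I''}+M^{-1/2}.$$
For $|I|=2$, this inequality is (9) with the halves exchanged. So $\tau_{[1,n]}\le nM^{-1/2}=o(1)$.

*Step 3: almost invariance.* Let $\psi=\sqrt f$. Then $\|\lambda(g)\psi-\psi\|^2\le\kappa$ for every step $g$. Average over odd steps with independent uniform coordinates. Writing $\xi_a$ for the commuting spectral variables of the odd letters, we get
$$2\Big\langle\psi,\Big(1-\prod_a\frac{\sin2M\xi_a}{2M\xi_a}\Big)\psi\Big\rangle\le\kappa .$$
The product is always at most $1$, and is at most $1/2$ if some $|\xi_a|>1/M$. So $\psi$ is within $\sqrt\kappa$ of $\prod_{i\text{ odd}}P_{\{i\}}\psi$. The same holds for even indices. Hence $\|\psi-T_{[1,n]}\psi\|\le2\sqrt\kappa$, and Step 2 gives
$$\|(1-P_{[1,n]})\psi\|\le2\sqrt\kappa+o(1)\|\psi\| .$$

*Step 4: bounded support.* The group $e_{[1,n]}$ translates the $N_J=M^n$ coordinates of full length. In these coordinates, $\psi$ is supported in a cube of side $2R_\star$. Since $p_J=N_J$, Lemma 3 gives $\operatorname{vol}\Omega_J\le R_\star^{-N_J}$. By (7), $\|P_{[1,n]}\psi\|^2\le\pi^{-N_J}\|\psi\|^2$. Together with Step 3, this gives $(1-o(1))\|\psi\|\le2\sqrt\kappa$. □

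### B.2 Realizing steps by local corruptions

Fix $q\ge3$ and $r$, and let $d$ be large. Choose
$$J=\big\lfloor\tfrac13\log_2\log_2d\big\rfloor,\qquad s=2^{-bJ/100},\qquad\ell=\lceil8\log_2M/b\rceil,\qquad u=h\ell-2 .$$
Then $s\le\epsilon$, $s\to0$, and $M^8\le2^{b\ell}\le M^9$. Moreover,
$$R_\star^{O(n)}=2^{O(n^2J^3)}=d^{o(1)}. \tag{10}$$

**Letters.** Take an orthonormal basis $1,\phi_1,\dots,\phi_{q-1}$ of the real functions on $\Sigma$ under the uniform measure, so $|\phi_j|\le\sqrt q$. Form products over an $h\times u$ rectangle, with one nonconstant basis function at each pixel. There are $(q-1)^{hu}\ge2^{b\ell/4}\ge nM$ such products. Assign a distinct product $\chi_a$ to each letter $a$. These functions are orthonormal, and $|\chi_a|\le2^{b\ell/2}\le M^5$.

**Corruptions.** Call a cluster *special* if it consists of $\ell$ hits in one row, spaced $h$ apart. Then $\bar C$ is a rectangle with $h$ rows and $u+2$ columns. Let $i_C$ and $j_C$ be the middle pixels of its second and last columns. For a step $1+\sigma$, define
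$$\Phi_C(x,y)=q^{-|\bar C|}\Big[1+M^{-8}\big(q\,\mathbf 1\{x_{j_C}=y_{i_C}\}-1\big)\sum_a\sigma_a\chi_a(y)\Big], \tag{11}$$
where $\chi_a$ is evaluated on the last $u$ columns. For every other cluster, let $\Phi_C$ resample $\bar C$ uniformly.

The second term in the bracket has absolute value at most $2qn/M\le1$. It sums to zero over $y_{i_C}$, and also over $x_{j_C}$. So every $\Phi_C$ is doubly stochastic. Let $Q^\sigma$ be the resulting corruption of strength $s$. Both $Q^\sigma$ and its transpose belong to $\mathcal Q_\epsilon$.

**Lemma 5 (Pattern statistics).** *There is an array-valued function $c(x,z)$ of two images, and there are numbers $\alpha_k\in(0,1]$ with $\alpha_0\to1$, with the following properties. Write $\bar c_w=\alpha_{|w|}c_w$.*

1. *$c_\emptyset(x,z)=d^{-1}\sum_t\mathbf 1\{x_t=z_t\}-1/q$, and $|c_w|\le M^{nJ/10}$ for all $w$.*
2. *If $X^\sigma\sim Q^\sigma(x,\cdot)$, then, uniformly in $x$, $z$ and the step,*
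$$\mathbb E\,\big\|c(X^\sigma,z)-(1+\sigma)\,\bar c(x,z)\big\|_\infty\le d^{-1/2+o(1)} .$$

*Proof.* Fix $z$, a pixel $t$, and a word $w$ of length $k$. Place the functions $\chi_a$ of its letters, from left to right, on $k$ consecutive $h\times u$ rectangles. Position this strip so that $t$ is the middle pixel of its last column. Call the pixel $uk$ places to the left of $t$ the *head*. For $k\ge1$, it lies just outside the strip.

Let $O_{w,t}(x)$ be the product of the letter functions and $g(x_{\rm head})$, where $g(\cdot)=\mathbf 1\{\cdot=z_t\}-1/q$. In particular, $O_{\emptyset,t}=g(x_t)$. The function $O_{w,t}$ has one mean-zero factor at each pixel of its support $S_k$. Since $un=d^{o(1)}$, no strip wraps around the torus.

Condition on the hits, and consider a maximal cluster $C$ such that $\bar C$ meets $S_k$. By orthogonality, $\Phi_C$ annihilates $O_{w,t}$ unless $C$ is special and $\bar C\cap S_k$ consists exactly of $i_C$ and the last $u$ columns of $\bar C$.

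In that case $k\ge1$, and the rows of $\bar C$ and of the strip coincide. Also $i_C$ lies in $S_k$ while its left neighbor does not, so $i_C$ is the head. There is thus exactly one such cluster, which we call $C_k$. If $w=aw'$, then (11) gives $\Phi_{C_k}O_{w,t}=M^{-8}\sigma_aO_{w',t}$. In words, the cluster deletes the first letter and moves the head to the right.

Let $\alpha_k$ be the probability that no hit lies within distance $r$ of $S_k$. Let $\gamma_k$ be the probability that $C_k$ is a maximal cluster and no other hit lies within distance $r$ of $S_k$. Neither depends on $t$, $z$, $\sigma$ or the letters. We have shown that
$$Q^\sigma O_{w,t}=\alpha_kO_{w,t}+\gamma_kM^{-8}\sigma_aO_{w',t}, \tag{12}$$
where the second term is absent for $k=0$. Clearly $\alpha_0=(1-s)^{h^2}\to1$.

Since $S_k\subseteq S_{k-1}\cup\bar C_k$ and $|C_k^+|\le\Delta\ell$, where $\Delta=(2h+1)^2$, we have
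$$\gamma_k\ge s^\ell(1-s)^{\Delta\ell}\alpha_{k-1}\ge M^{-0.09J-1}\alpha_{k-1}.$$
Set $\theta_0=1$ and $\theta_k=\theta_{k-1}M^8\alpha_{k-1}/\gamma_k$. Define
$$c_w(x,z)=\frac{\theta_k}d\sum_tO_{w,t}(x).$$
For large $J$, we have $|\theta_kO_{w,t}|\le M^{k(0.09J+14)}\le M^{nJ/10}$. This proves the first claim.

By (12), $\mathbb E\,c_w(X^\sigma,z)=\bar c_w+\sigma_a\bar c_{w'}$, which is $((1+\sigma)\bar c)_w$. Given $x$, generate $X^\sigma$ from independent hit indicators and random seeds attached to pixels. Use one seed for each special cluster, and a separate seed for each uniformly resampled pixel. Each output pixel then depends only on variables within distance $O(\ell)$.

So each $O_{w,t}(X^\sigma)$ is independent of all but $O(n^2\ell^2)$ of the variables $O_{w,t'}(X^\sigma)$. By (10), $\operatorname{Var}c_w(X^\sigma,z)\le d^{-1+o(1)}$. Summing standard deviations over the $d^{o(1)}$ words proves the second claim. □

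### B.3 From alignment to almost invariance

*Proof of Theorem 2.* Let $\delta=\operatorname{mis}_\epsilon(A)$. Composing $A$ with its best decoder does not increase misalignment. We may therefore assume that $Z$ is an image and that $\mathbb E\,c_\emptyset(X,Z)=\operatorname{adv}(A)$ for uniform $X$.

We first turn arrays into densities. Let $W\in\mathbb G$ have independent $\mathcal U[-1,1]$ coordinates at nonempty words. For an array $c$ with $c_\emptyset\le1$, define
$$F_c=(c_\emptyset-1/M)_+\cdot\big(\text{density of }(c/c_\emptyset)W\big)\in L^1(\mathbb G),$$
with $F_c=0$ if $c_\emptyset\le1/M$. Then $\|F_c\|_1\le1$, and $F_{gc}=\lambda(g)F_c$ for $g\in\mathbb G$. For arrays with entries bounded by $R_\star$, we claim that
$$\|F_c-F_{c'}\|_1\le R_\star^{O(n)}\|c-c'\|_\infty. \tag{13}$$

This is immediate if $c_\emptyset$ or $c'_\emptyset$ is at most $1/M$. Otherwise put $g=c/c_\emptyset$ and $g'=c'/c'_\emptyset$. The finite geometric series for $g^{-1}$ bounds its entries by $(2MR_\star)^n$. So
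$$\nu:=\|g^{-1}g'-1\|_\infty\le R_\star^{O(n)}\|c-c'\|_\infty .$$
Multiplication by $g^{-1}g'$ preserves volume. It moves each of the at most $n^2M^n$ coordinates of $W$ by at most $n\nu$. Therefore $\mathrm{d_{TV}}(gW,g'W)$, which equals the probability that $g^{-1}g'W$ leaves the cube, is at most $n^3M^n\nu$. The scalar prefactors differ by at most $\|c-c'\|_\infty$, and (13) follows.

Given $X$, draw $X^\sigma\sim Q^\sigma(X,\cdot)$ independently of $Z$. The pair $(X^\sigma,Z)$ has law $q^{-d}\big((Q^\sigma)^\top A\big)(x,z)$, while $(X,Z)$ has law $q^{-d}A(x,z)$. Since $(Q^\sigma)^\top\in\mathcal Q_\epsilon$,
$$\big\|\mathbb EF_{c(X^\sigma,Z)}-\mathbb EF_{c(X,Z)}\big\|_1\le2\delta. \tag{14}$$

Let $f=\mathbb EF_{\bar c(X,Z)}$. On its support, all coordinates are bounded by $(n+1)M\cdot M^{nJ/10}\le R_\star$. The entries of $(1+\sigma)\bar c$ are also bounded by $R_\star$. By Lemma 5, (10) and (13),
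$$\big\|\lambda(1+\sigma)f-\mathbb EF_{c(X^\sigma,Z)}\big\|_1=o(1).$$
Applying this and (14) to both $\sigma$ and $0$ gives $\|\lambda(1+\sigma)f-f\|_1\le4\delta+o(1)$ for every step.

Lemma 4 now gives $\int f\le16\delta+o(1)$. On the other hand,
$$\int f=\mathbb E(\alpha_0c_\emptyset-1/M)_+\ge\operatorname{adv}(A)-o(1).\qquad\square$$

*Proof of Corollary 1.* Compose $\widehat A$ with its best decoder, and let $A$ be the average of the result over uniform training samples. Then $\mathbb E\,c_\emptyset(X,Z)=\mathbb E\operatorname{adv}(\widehat A)$. The preceding proof used alignment only in (14), so it suffices to prove (14) with $2\delta+o(1)$ on the right.

Take $Q=(Q^\sigma)^\top$. Let $P_X$ select a uniform entry from a list of $N=\lceil e^{3\sqrt d}\rceil$ independent uniform images $x^1,\dots,x^N$. Draw the training data and one test image. With probability $1-o(1)$, all their indices are distinct. On this event the training samples are independent and uniform, because $Q$ is doubly stochastic. They are also independent of the test image.

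Let $Z$ be the output of $\widehat A$ on either the clean or the corrupted test image. Up to $o(1)$ in total variation, the pair $(x^{\rm test},Z)$ has the corresponding law in (14). Unused list entries are independent of $Z$. By Hoeffding's inequality, the probability that any of them has $c_\emptyset(x^j,Z)>1/M$ is at most $Ne^{-2d/M^2}=o(1)$.

Define $\Psi(z)=F_{c(x^j,z)}$, where $j$ maximizes $c_\emptyset(x^j,z)$ among the indices not used for training. In both experiments, $\Psi(Z)=F_{c(x^{\rm test},Z)}$ with probability $1-o(1)$. Given the list, the training indices and $\widehat A$, the function $\Psi$ is fixed and satisfies $\|\Psi(z)\|_1\le1$. Its two conditional expectations therefore differ by at most $2\,\mathrm{d_{TV}}(P_X\widehat A,P_Y\widehat A)$. Averaging proves the claim. □

## C Remaining Proofs and Discussion

### C.1 Independent channels

*Proof of Proposition 1.* Let $\bar A_i=q^{-1}\sum_aA_i(a,\cdot)$ and $\tau_i=\max_a\mathrm{d_{TV}}(A_i(a,\cdot),\bar A_i)$. Choose an image whose $i$-th pixel attains this maximum for every $i$. Let $Q$ resample each pixel uniformly with probability $\epsilon$.

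The clean and corrupted outputs are product measures whose $i$-th factors are at distance $\epsilon\tau_i$. Hellinger affinity is multiplicative, and lies between $1-\mathrm{d_{TV}}$ and $\sqrt{1-\mathrm{d_{TV}^2}}$. Hence $\frac12\le\exp(-\frac12\epsilon^2\sum_i\tau_i^2)$.

For uniform $X$, only $Z_i$ carries information about $X_i$, and it allows success probability at most $1/q+\tau_i$. By Cauchy–Schwarz, $\operatorname{adv}(A)\le d^{-1}\sum_i\tau_i\le2/(\epsilon\sqrt d)$. □

### C.2 Learning guarantees

*Proof of Corollary 2.* (a) All entries of $A_\eta$ are positive, so the posteriors are well defined. Let $\widetilde P=\rho P_X+(1-\rho)P_XA\Pi^k$ be the exactly aligned update. The contraction recalled in Section 2.2 gives $D_{\rm KL}(P_X\|\widetilde P)\le(1-\rho)D_{\rm KL}(P_X\|P^k)$. Theorem 1 gives $\mathrm{d_{TV}}(\widetilde P,P^{k+1})\le\delta$. Since $P^{k+1}\ge\rho P_X$,
$$D_{\rm KL}(P_X\|P^{k+1})-D_{\rm KL}(P_X\|\widetilde P)=\sum_xP_X\ln\frac{\widetilde P}{P^{k+1}}\le\frac1\rho\sum_x(\widetilde P-P^{k+1})_+\le\frac\delta\rho .$$
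Iterating proves (a).

(b) We use the standard likelihood argument. Suppose the joint law $(P_XA)(z)\Pi(z,x)$ is at distance $t$ from the true law of $(Z,X)$. Apply Markov's inequality to the square root of the likelihood ratio. It shows that $\Pi$ has likelihood at least that of the true posterior with probability at most $(1-t^2)^{n_G/2}\le e^{-n_Gt^2/2}$.

A union bound and marginalization give $\mathrm{d_{TV}}(P_X,P_XA\widehat\Pi)\le\sqrt{2\ln(|\mathcal F|/\zeta)/n_G}$ with probability at least $1-\zeta$. Replacing $P_XA$ by $P_YA$ costs at most $\delta$. □

### C.3 Discussion

The two bounds share a mechanism. Hiding the statistics at one scale requires randomness, and this randomness enlarges what must be hidden at twice that scale. Lemma 1 pays a factor $2^{O(b)}$ in corruption strength per doubling, and Lemma 4 shows that a factor $2^{\Omega(b)}$ is unavoidable. An image has about $\log\log d$ observable scales.

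The constants are large, so the results describe scaling with resolution and do not supply practical parameters. Strong blur and face-sized masks lie outside the weak local regime of Theorem 1.

Theorem 2 concerns the recovery of individual pixels, and its hard corruptions act on clusters of $O((\log\log d)^2)$ hits. We do not know whether the same threshold holds for whole-image mutual information, or for rules whose range stays bounded even inside a large cluster.
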